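\documentclass[pre, twocolumn, amsmath, amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Lower bounds for sleep without foresight in a chain of tanks
with intermittently available tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}

This paper proves limits on extending Tannenbaum's tank model of sleep.
With one tank, a simple rule that knows the final time, but not the
future availability of resource, is exactly optimal.  We consider $m$
unbounded tanks in series.  All tasks have the same rate and share one
budget of effort, and each of the $m$ filling tasks has its own arbitrary
on-off availability profile.  We show that every rule without foresight,
even a randomized rule with unlimited memory, falls short of the optimum
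by a factor of at least $\sqrt{m}/20$ on some profile.  Tannenbaum's rule
is deterministic, responds only to the time, the state of the tanks and
the present availability, and does not stall when work is possible.  For
all rules of this kind we raise the bound to
$m\exp[-O(\sqrt{\log m\log\log m})]=m^{1-o(1)}$.  The exponent is sharp,
since a fixed equal division of effort, which corresponds to never
sleeping, loses a factor of at most $m+1$.  When the availability
profiles are nested, the best possible factor drops to $\ln m+O(1)$.  For
unrestricted rules and profiles, the exact order between $\sqrt m$ and
$m$ is left open.

\end{abstract}

\maketitle

\section{Introduction}

One proposed explanation of sleep is that a brain cannot both collect and
consolidate information at full speed, and so does best by alternating
between the two.  Tannenbaum made this idea exact with a model of a tank
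that is either filled, when an external resource is present, or emptied
into processed output \cite{TAN1}.  He proved that the output at a final
time $T$ is maximized by the following rule: fill when resource is
present, empty when it is absent, and switch to emptying for good once
the remaining time is just enough to drain the tank.

A remarkable feature of this rule is that it needs no forecast.  It
consults the clock, the level of the tank and the present state of the
environment, and yet it matches, on every availability profile, a planner
who knows the profile in advance.  This matters for the biological
interpretation, since an optimum is of use only if an organism can follow
it.  Reference \cite{TAN1} ends by calling for an extension to many
interacting tanks, and it is natural to ask how much of this feature can
survive.

In this paper we study $m$ tanks in series, so that processing has many
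stages, each requiring its own external conditions.  We measure a rule by
its competitive ratio \cite{ST}, the worst factor by which its output
falls short of the optimum.  Dividing the effort equally among all tasks,
at all times, gives a ratio of at most $m+1$.  We prove that no rule
without foresight has a ratio below $\sqrt m/20$ (Theorem
\ref{thm:causal}).  We then prove that deterministic feedback rules that
do not stall, a class that contains Tannenbaum's rule, have a ratio of at
least $m^{1-o(1)}$ (Theorem \ref{thm:feedback}).  Within this class, no
way of separating the tasks in time improves the worst-case guarantee of
equal division by more than a factor $m^{o(1)}$.  Both bounds hold with
equal rates, unbounded tanks, no leakage and no switching time.

Several lines of earlier work are related.  Tannenbaum's second paper
\cite{TAN2} includes a three-step process, and asks when oscillating
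effort beats constant effort.  In queueing theory, rules based on present
queue lengths achieve maximal long-run throughput in standard stochastic
models, including servers with random on-off connections \cite{TE1,TE2}.
Rules of this type also have guarantees in arbitrarily varying networks,
when they are compared with schedules that have bounded queues or limited
lookahead \cite{AL,ABS,NEELY,LM}.  The closest lower bound that we know is
that of Liang and Modiano \cite{LM}.  With no restriction on the
comparison schedule, they use two parallel queues to show that every
causal rule suffers a regret or a backlog proportional to the time
horizon.  The device of letting a rule divide its effort, and then closing
a link, is taken from arguments of that kind.  Competitive throughput on a
line has also been studied with permanently available links that work in
parallel and finite buffers that overflow \cite{AKOR}.  In that different
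model, polylogarithmic ratios are attainable \cite{EM}.

We are not aware of an earlier polynomial lower bound for a single chain,
with no choice of route and no loss of material, when the rates are equal
and the availability is on-off.

\section{Sharing of Tasks and Loss of Output}

We begin with a small example showing why a second tank makes foresight
valuable.  Task 1 fills the first tank from the environment, task 2
transfers material to the second tank, and task 3 turns it into output.
Each task runs at unit rate when it receives all of the effort, and task
3 is always available.

Suppose that tasks 1 and 2 are both available for one unit of time, during
which a rule passes amounts $g_1$ and $g_2$ through them, with
$g_1+g_2\le1$.  Plenty of time remains afterwards.  If task 1 now becomes
permanently unavailable, the rule produces at most $g_1$, while the
optimum is $1$.  If both tasks become permanently unavailable, the rule
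produces at most $g_2$, while the optimum is $1/2$.  In one of the two
cases the rule obtains at most $2/3$ of the optimum.

With $m$ tanks this argument gives only a factor of about $\ln m$, as we
show in Sec.~\ref{sec:examples}.  The difficulty in going further is that
work done on a chain is never undone: material that has advanced stays
advanced.  Work can nevertheless be made worthless.  If a task is first
offered briefly, in competition with many others, and is then offered for
a long time, the effort spent during the brief offer was unnecessary.
Each use of this device moves a bottleneck further down the chain.  The
constructions below are designed to extract a large loss from the $m$
positions available.

\section{A Model of Tanks in Series}

\subsection{Model description}

There are $m\ge1$ tanks of unlimited capacity, initially empty, and $m+1$
tasks.  For $j\le m$, task $j$ moves material from tank $j-1$, its
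\emph{source}, to tank $j$.  Tank $0$ is the environment, and is never
empty.  Task $m+1$ turns the contents of tank $m$ into output.

An availability profile $\delta=(\delta_1,\dots,\delta_{m+1})$ consists of
right-continuous functions $\delta_j:[0,T)\to\{0,1\}$ with finitely many
jumps, where $\delta_{m+1}\equiv1$.  We call task $j$ \emph{open} when
$\delta_j=1$.  In describing a profile, any task $j\le m$ that is not
mentioned is closed.

A schedule consists of measurable efforts $u_j(t)$ satisfying
\begin{eqnarray}
& & 0\le u_j\le\delta_j,\qquad \sum_{j=1}^{m+1}u_j\le1, \nonumber\\
& & g_1(t)\ge g_2(t)\ge\dots\ge g_{m+1}(t),
\label{eq:model}
\end{eqnarray}
where $g_j(t)=\int_0^tu_j$ is the amount that has passed through task $j$.
We call $g(t)$ the state.  Tank $j$ contains $g_j-g_{j+1}$, and the output
is $n_P=g_{m+1}(T)$.  The supremum of $n_P$ over all schedules is denoted
by $\OPT$.

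We allow effort to be shared, which Ref.~\cite{TAN1} treats as a limit of
rapid alternation.  The comparison schedules in our lower bounds perform
one task at a time, so these bounds also hold if sharing is forbidden.

A \emph{causal rule} is told $m$ and $T$, and produces a schedule such
that $g$ on $[0,t]$ depends only on $\delta$ on $[0,t)$.  It may use
random choices that are independent of the profile.  Its \emph{ratio}
$\rho\in[1,\infty]$ is the least number such that
\begin{equation}
\OPT\le\rho\,\mathbb E[n_P]
\end{equation}
for all $T$ and $\delta$.

A \emph{feedback rule with $S$ modes} is a deterministic causal rule with
an internal variable, the mode, that takes $S$ values.  If $t$ is zero or
a jump time of $\delta$, then the evolution of the state and the mode,
until the next jump, is determined by $T$, $t$, $g(t)$, $\delta(t)$ and
the mode at time $t$.  Any well-posed law $u=\phi(T,t,g,\delta)$ is a
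feedback rule with $S=1$.  Additional modes allow for hysteresis, or for
any other finite memory.

Finally, a rule is \emph{persistent} if there is a $\kappa>0$ such that
$\sum_ju_j\ge\kappa$ at almost every time when some open task has a
nonempty source.  The constant $\kappa$ may depend on $m$ and may be
arbitrarily small.  This is the precise meaning of not stalling.

For $m=1$ we recover the model of Ref.~\cite{TAN1} with equal filling and
emptying rates.  Tannenbaum's rule is a persistent feedback rule with one
mode, and his optimality theorem says that its ratio is $1$.

\subsection{The guarantee of fixed shares}

Let $w_1,\dots,w_{m+1}$ be positive numbers with sum $1$.  The
\emph{fixed-share rule} runs each open task $j$ at rate $w_j$, or as fast
as material arrives if its source is empty and the arrivals are slower.
By the usual formula for a fluid queue \cite{HAR},
$g_1(t)=w_1\int_0^t\delta_1$ and
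\begin{equation}
g_j(t)=\min_{0\le s\le t}\Big\{g_{j-1}(s)+w_j\int_s^t\delta_j\Big\},
\quad j\ge2.
\label{eq:share}
\end{equation}
This is a persistent feedback rule with one mode.

\begin{proposition}\label{prop:equal}
The rule with equal shares $w_j=1/(m+1)$ has ratio at most $m+1$.
\end{proposition}

\pf
Suppose that functions $f_1\ge\dots\ge f_{m+1}$ vanish at time $0$ and
satisfy
\begin{equation}
f_j(t)-f_j(s)\le w_j\int_s^t\delta_j\qquad(s\le t).
\label{eq:sub}
\end{equation}
Then $f_1\le g_1$, and $f_j(t)\le f_{j-1}(s)+w_j\int_s^t\delta_j$ for
$j\ge2$.  By induction, Eq.~(\ref{eq:share}) gives $f_j\le g_j$ for every
$j$.  If $g^*$ is the state of any schedule, then $f=g^*/(m+1)$ satisfies
Eq.~(\ref{eq:sub}) for equal shares.  Hence
$g_{m+1}(T)\ge g^*_{m+1}(T)/(m+1)$.
\eop

\subsection{A lower bound for all causal rules}

\begin{theorem}\label{thm:causal}
Every causal rule for $m$ tanks, deterministic or randomized, has ratio
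$\rho\ge\sqrt m/20$.
\end{theorem}

The profile consists of a train of $q$ bottlenecks that moves down the
chain at one tank per round.  In every round the rule must divide its
effort among them, and only afterwards learns which one mattered.

\medskip
\pf
Since $\rho\ge1$, we may assume $m\ge400$.  Put
$q=\lfloor\sqrt{m/7}\rfloor$ and $N=6q^2$, so that $N+2q\le m$.  Following
Yao \cite{YAO}, we use a random profile.  Let $K_1,K_2,\dots$ be
independent and uniform on $\{1,\dots,q\}$.  For $1\le a\le q+1$,
\emph{gate $a$} in round $r$ is the task
\begin{equation}
j_a(r)=2a+r-2 .
\end{equation}
Round $r=1,\dots,N$ has three phases:
\begin{enumerate}
\item Gates $1,\dots,q$ are open for time $1$.
\item Task $j_{K_r}(r)+1$ is open for time $1$.
\item Gates $1,\dots,q+1$ are open for time $q$.
\end{enumerate}
After round $N$, all tasks with index greater than $j_q(N+1)$ are open
for time $mq$.  The total length $T$ does not depend on the $K_r$.

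We first bound the output of the rule.  For $a\le q$, let $G_a(r)$ be the
value of $g_{j_a(r)}$ after $r-1$ rounds, and let $x_{a,r}$ be the amount
that passes gate $a$ in phase 1 of round $r$.  Then
$\sum_ax_{a,r}\le1$, and by causality these amounts are independent of
$K_r$.

The task $j_a(r+1)=j_a(r)+1$ is not a gate of round $r$, since it has the
opposite parity.  If $K_r\ne a$, it is closed throughout the round, and
Eq.~(\ref{eq:model}) gives $G_a(r+1)\le G_a(r)$.  If $K_r=a$, it is open
only in phase 2, and Eq.~(\ref{eq:model}) at the end of that phase gives
$G_a(r+1)\le G_a(r)+x_{a,r}$.  Therefore
\begin{equation}
\mathbb E\sum_{a=1}^qG_a(N+1)\le\sum_{r=1}^N\mathbb E[x_{K_r,r}]
\le\frac Nq .
\end{equation}
The term $G_q(N+1)$ is the smallest of the $q$ terms on the left.  It also
bounds the output, because task $j_q(N+1)$ is closed after round $N$.
Hence
\begin{equation}
\mathbb E[n_P]\le N/q^2=6 .
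\label{eq:six}
\end{equation}

We next describe a schedule that knows the $K_r$.  It moves $q$ numbered
parcels of unit size.  A parcel waits at gate $a$ in round $r$ if it is in
tank $j_a(r)-1$.  Initially all parcels are in the environment, waiting at
gate 1.  If any parcel waits at gate $a=K_r$, the schedule moves the
lowest-numbered one through the gate in phase 1, and through the next task
in phase 2.  That parcel then waits at gate $a+1$.  In phase 3 the
schedule advances every parcel by one tank, so that each waits at the same
gate in round $r+1$.  At the end, all parcels at gate $q+1$ are turned
into output.

Parcel $i$ passes from gate $a$ to gate $a+1$ in round $\tau(i,a)$,
provided that $\tau(i,a)\le N$.  Here $\tau(i,a)$ is the first $r$ with
\begin{equation}
r>\max\{\tau(i-1,a),\tau(i,a-1)\},\qquad K_r=a,
\end{equation}
and $\tau(0,a)=\tau(i,0)=0$.  As usual for queues in series \cite{GW},
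tracing back the maxima yields a lattice path from $(1,1)$ to $(q,q)$.
If its sites have second coordinates $a_1,\dots,a_{2q-1}$, then
$\tau(q,q)$ is the first round by which this word has appeared as a
subsequence of $K_1,K_2,\dots$.

For a fixed word, each round supplies the next letter with probability
$1/q$, whatever happened before.  So the word fails to appear in $N$
rounds with probability $\mathbb P(X\le2q-2)$, where $X$ is binomial with
parameters $N$ and $1/q$.  By Markov's inequality for $3^{-X}$, this is at
most
\begin{equation}
3^{2q-2}\Big(1-\frac2{3q}\Big)^N\le9^{q-1}e^{-4q}.
\end{equation}
There are at most $4^{q-1}$ lattice paths, and $e^4>36$, so
$\mathbb P(\tau(q,q)>N)\le1/36$.  Thus $\mathbb E[\OPT]\ge35q/36$.
Together with Eq.~(\ref{eq:six}), this gives $\rho\ge35q/216$.  For
$m\ge400$ we have $q\ge0.32\sqrt m$, and the theorem follows.
\eop

A forecast of fixed length $\Delta$ would not help.  We need only insert a
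pause of length $\Delta$ between phases 1 and 2, with tasks $1,\dots,m$
closed.  The $x_{a,r}$ are then still independent of $K_r$.

\subsection{A nearly linear bound for feedback rules}

\begin{theorem}\label{thm:feedback}
Let $L\ge2$ and $k\ge1$ be integers, let $b=2^L$, and suppose that
$m\ge3b^{k+2}L^k$.  Then every persistent feedback rule with $S$ modes has
ratio
\begin{equation}
\rho\ge\frac1{4S}\Big(\frac b{4L}\Big)^k .
\label{eq:main}
\end{equation}
Consequently there is an absolute constant $C$ such that, for all
sufficiently large $m$, every such rule satisfies
\begin{equation}
\rho\ge\frac mS\,\exp\Big(-C\sqrt{\log m\,\log\log m}\Big).
\label{eq:asymp}
\end{equation}
\end{theorem}

Together with Proposition \ref{prop:equal}, this shows that the best ratio
of a persistent feedback rule with $m^{o(1)}$ modes is $m^{1-o(1)}$.

The idea is that a persistent rule can be steered through a prescribed
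sequence of states, by closing each task as soon as it has passed a
prescribed amount.  Meanwhile a comparison schedule moves small parcels,
which must overtake the rule's material.  Each overtaking is hidden among
many similar transfers, and the state does not reveal which transfer is
the important one.  A recursive arrangement keeps down the number of tanks
used up in creating and removing these decoys.

We fix the rule and its constant $\kappa$, and put
\begin{equation}
x=\frac1{4S(4L)^k},\quad Y=b^k,\quad D=m^2Y\Big(1+\frac1\kappa\Big).
\end{equation}
The comparison schedule moves $b^k$ parcels of size $x$, whose total size
is at most $Y$.

We shall often keep a task open until the rule has passed a given amount
through it.  This defines an ordinary profile.  The rule is deterministic,
so the time in question can be found by simulating it, and by causality
the decision to close the task at that time does not affect the earlier
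motion.  The horizon $T$ is fixed below, and leaves room for all of these
operations.

\subsubsection{Labels, walls and steps}

The profile starts with task 1 open until $g_1=Y$.  This takes a time
between $Y$ and $Y/\kappa$, during which the comparison schedule moves all
of its parcels to tank 1.  Task 1 is never opened again.

We label the rule's material by $y\in(0,Y]$, with smaller labels further
down the chain.  A \emph{placement} is a nonincreasing, left-continuous
step function $P:(0,Y]\to\{1,\dots,m-1\}$.  It represents the state in
which label $y$ is in tank $P(y)$, that is,
\begin{equation}
g_j=\big|\{y:P(y)\ge j\}\big| ,
\end{equation}
where $|\cdot|$ denotes length.  The rule is now in the state $P\equiv1$.
Tank $m$ is empty in every placement, so task $m+1$ plays no part until
the very end.

The \emph{walls} of $P$ are its points of discontinuity, together with
$Y$.  They divide $(0,Y]$ into \emph{blocks} $(v,w]$, one for each
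nonempty tank.  A parcel has \emph{caught up with} label $y$ if it is in a
tank of index at least $P(y)$.  It has then also caught up with every
larger label.

We use two kinds of step to pass from one placement to the next.  Both
have the following property.
\begin{quote}
(K) If a parcel has caught up with a wall $w$ before the step, then it has
caught up with the label $w$ after the step.
\end{quote}
The label $w$ need not be a wall after the step.

\begin{lemma}\label{lem:move}
Let $P\le P'$ be placements, and let the rule be in state $P$.  The
profile can be continued for a time at most $D$ so that the rule arrives
at state $P'$.  Meanwhile the parcels can be moved so that
\textup{(K)} holds.
\end{lemma}

\pf
Treat the blocks $(v,w]$ of $P$ in increasing order of $w$.  When the turn
of a block comes, the labels $y\le v$ are at $P'(y)$ and all others are at
$P(y)$.  In particular $g_{P(w)}=w$.

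For $j=P(w)+1,\dots,m-1$ in order, open task $j$ alone until $g_j$ equals
\begin{equation}
\gamma_j=\big|\{y\le w:P'(y)\ge j\}\big| .
\end{equation}
When the turn of task $j$ comes, we have $g_j\le\gamma_j\le g_{j-1}$.  Its
source is therefore nonempty until the target is met, and persistence
bounds the waiting time by $Y/\kappa$.

All labels $y\le w$ are now at $P'(y)\ge P'(w)$, and all labels $y>w$ are
at $P(y)<P(w)$.  So the rule has nothing in tanks $P(w),\dots,P'(w)-1$.
Open tasks $P(w)+1,\dots,P'(w)$ one at a time, in this order, for time $Y$
each.  The rule can move nothing.  The comparison schedule carries every
parcel in those tanks to tank $P'(w)$, which gives (K) for $w$.

There are at most $m$ blocks, and each takes time at most
$m(Y/\kappa+Y)$.
\eop

The second kind of step is a \emph{trial}.  Let the rule be in state $P$,
and let $Z$ be a set of walls, each of which is the lower end of a block
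of length at least $2\eta$.  For $z\in Z$, let $j(z)=P(z^+)+1$ be the task
that drains this block, so that $g_{j(z)}=z$.  Open all of the tasks
$j(z)$ at the same moment, and close each one when $g_{j(z)}=z+\eta$.  We
call $z$ \emph{short} if its task stays open for a time less than $x$.

\begin{lemma}\label{lem:trial}
A trial lasts at most $D$.  It increases $P$ by $1$ on the intervals
$(z,z+\eta]$, leaves $P$ unchanged elsewhere, and satisfies \textup{(K)}.
At most $x/\eta$ elements of $Z$ are short.  If $z$ is not short, then one
parcel that has caught up with the first wall above $z$ can be moved so
that it has caught up with $z+\eta$ after the trial.
\end{lemma}

\pf
The sources remain nonempty, so the trial ends within time
$|Z|\eta/\kappa\le D$, in the stated placement.  The value of $P$ at each
old wall is unchanged, which gives (K).

When the $i$th task closes, at least $i\eta$ units of effort have been
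spent, so that task has been open for a time at least $i\eta$.  This
bounds the number of short elements.

Finally, the parcel in question is in a tank of index at least $P(z^+)$.
If the index is exactly $P(z^+)$, we move the parcel through task $j(z)$,
which takes time $x$.  Otherwise it need not move.
\eop

\subsubsection{The sequence of walls}

We first prescribe the walls, and assign tanks to the blocks afterwards.
Each wall other than $Y$ is given a \emph{level} in $\{0,\dots,k\}$.  The
sequence depends on a vector of offsets
\begin{equation}
\omega=(\omega_1,\dots,\omega_k)\in\{1,\dots,b\}^k .
\end{equation}

A routine $R_h$ acts simultaneously on a family of disjoint intervals of
equal length, which we call its \emph{cells}.  We describe its action in
coordinates in which a cell is $(0,1]$.

The routine $R_0$ has a single step, of level $0$.  It inserts a wall of
level $0$ at the midpoint of every cell.

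For $h\ge1$, $1\le i\le b$ and $1\le l\le L$, put $s_l=2^{L+1-l}$ and
\begin{equation}
Z_{i,l}=\Big\{\frac{\nu+i-1}{4b}:1\le\nu\le b,\
\nu\equiv\omega_h\ (\mathrm{mod}\ s_l)\Big\}.
\label{eq:Z}
\end{equation}
The \emph{subcells} belonging to $(i,l)$ are the intervals
$(z,z+s_l/(4b)]$ with $z\in Z_{i,l}$.  There are $b/s_l\le b/2$ of them in
each cell.  They are disjoint and lie in $(0,3/4)$.

The routine $R_h$ runs through the stages $(i,l)$ in lexicographic order,
and in each stage does the following:
\begin{enumerate}
\item[(a)] In one step of level $h$, it replaces all walls in the interior
of each cell by walls of level $h$ at the points of $Z_{i,l}$.
\item[(b)] It calls $R_{h-1}$ once, on the family of all subcells of all
of its cells.
\end{enumerate}
After the last stage there is one more step of level $h$:
\begin{enumerate}
\item[(c)] It replaces all walls in the interior of each cell by a single
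wall of level $h$ at the midpoint.
\end{enumerate}

Our sequence is produced by calling $R_k$ on the single cell $(0,1]$,
starting with $Y$ as the only wall.  The following facts hold by downward
induction on $h$.  When $R_h$ is called, there are no walls of level at
most $h$, and no wall is interior to any of its cells.  If $h<k$, the lower
end of each cell is a wall of level $h+1$.  All walls present at the start
of the call remain throughout the call.

\begin{lemma}\label{lem:place}
These sets of walls are the walls of a nondecreasing sequence of
placements, starting from $P\equiv1$, in which every step of level $0$ is
a trial.  Each placement is determined by its position in the sequence and
by its walls and their levels.
\end{lemma}

\pf
Let $a_h(y)$ be the number of walls $w\ge y$ of level $h$ such that
$[y,w)$ contains no wall of higher level.  The walls so counted lie in a
single cell of $R_h$, since different cells are separated by walls of
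level $h+1$.  Hence $0\le a_h\le b/2$.  Define
\begin{equation}
P(y)=c+\sum_{h=0}^ka_h(y)\,b^h .
\label{eq:place}
\end{equation}
The counter $c$ starts at $1$.  It increases by $b^{h+1}$ in each step of
level $h\ge1$, and does not change in steps of level $0$.  The order of
the levels of the steps, and hence the value of $c$, is independent of
$\omega$.

The function $P$ is constant on the interval $(v,w]$ between consecutive
walls.  At a wall $w$ of level $h$, compare $w$ with $w^+$.  The digits
above $h$ agree, $a_h(w)=a_h(w^+)+1$, and the digits below $h$ vanish at
$w$.  Since every digit is less than $b$, we get $P(w)>P(w^+)$.  So $P$ is
nonincreasing and has exactly the prescribed walls.

A step of level $h\ge1$ leaves the digits above $h$ unchanged.  The other
digits contribute less than $b^{h+1}$ to Eq.~(\ref{eq:place}), so the
increase of $c$ ensures that no label moves backward.  A step of level $0$
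changes only $a_0$, from $0$ to $1$, and does so exactly on the lower half
of each cell.  It is therefore a trial, with $Z$ the set of lower ends of
the cells and $2\eta$ their length.

It remains to check that there are enough tanks.  For $h\ge1$, the number
of steps of level $h$ is $(bL+1)(bL)^{k-h}$.  Thus at all times
\begin{eqnarray}
P&\le&b^{k+1}+(bL+1)\,b^{k+1}\sum_{h=1}^kL^{k-h}\nonumber\\
&\le&2b^{k+2}L^k+3b^{k+1}L^{k-1}<m ,
\end{eqnarray}
where we used $\sum_{h=1}^kL^{k-h}\le2L^{k-1}$ and $bL\ge8$.
\eop

We realize the steps of level $0$ as trials, and all other steps by Lemma
\ref{lem:move}.  After the initial filling, and after each step, we close
tasks $1,\dots,m$ for as long as is needed to bring its duration to
exactly $D+1$.  Every trial then begins at a jump of $\delta$, at a time
that does not depend on $\omega$.  We reserve a final interval of length
$mY$.  If $M$ is the number of steps, the horizon is
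\begin{equation}
T=(M+1)(D+1)+mY ,
\end{equation}
which is also independent of $\omega$.

\subsubsection{The progress of the parcels}

Each call of $R_h$ is given one \emph{distinguished} cell and a set of
$b^h$ parcels.  The initial call has the cell $(0,1]$ and all of the
parcels.  Consider a call with $h\ge1$, and put
\begin{equation}
y_i=\frac{\omega_h+i}{4b},\qquad0\le i\le b,
\end{equation}
in the coordinates of its distinguished cell.  Note that
$y_{i-1}\in Z_{i,l}$ for every $l$, that $Z_{i,1}=\{y_{i-1}\}$, and that
$y_b\le1/2$.  We divide the parcels of the call into $b$ equal batches, in
a way that does not depend on $\omega$.  The call of $R_{h-1}$ in stage
$(i,l)$ receives batch $i$.  Its distinguished cell is the subcell with
lower end $y_{i-1}$.

In this way each trial has one distinguished cell and one parcel, and each
parcel belongs to exactly $L^k$ trials.  A trial \emph{succeeds} if the
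lower end of its distinguished cell is not short.  A parcel is \emph{good}
if all of its trials succeed.  During a trial, the comparison schedule
moves only the parcel belonging to that trial, and only if it is good.

\begin{lemma}\label{lem:progress}
Let a good parcel belong to a call of $R_h$.  Suppose that, at the start
of the call, it has caught up with the first wall $w$ above the lower end
of the distinguished cell.  Then at the end of the call it has caught up
with the midpoint of that cell.
\end{lemma}

\pf
For $h=0$ this is Lemma \ref{lem:trial}.  Let $h\ge1$, assume the
statement for $h-1$, and let the parcel be in batch $i$.

The wall $w$ remains throughout the call, so by (K) the parcel stays
caught up with it.  After step (a) of stage $(i,1)$, the only wall inside
the distinguished cell is $y_{i-1}$, and $w$ is the first wall above it.
The induction hypothesis therefore applies to the call made in stage
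$(i,1)$.

Suppose that it applies in stage $(i,l)$.  At the end of that stage, the
parcel has caught up with
\begin{equation}
y^*=y_{i-1}+\frac{s_l}{8b},
\end{equation}
which is then a wall.  By (K), it is still caught up with the label $y^*$
after the next step.  If $l<L$, that step creates the walls $Z_{i,l+1}$,
whose spacing is $s_l/(8b)$.  The first wall above $y_{i-1}$ is then at
least $y^*$, so the induction hypothesis applies in stage $(i,l+1)$ as
well.

For $l=L$ we have $s_L=2$, and so $y^*=y_i$.  Thus the parcel has caught
up with $y_i$ after the step that follows stage $(i,L)$.  If $i<b$, then
$y_i$ is a wall throughout the stages $(i+1,1),\dots,(i+1,L)$.  By (K),
after the step that follows these stages, the parcel is caught up with
$y_i$, and hence with $y_{i+1}$.  Continuing in this way, we find that
after step (c) it has caught up with $y_b\le1/2$.
\eop

At the start of $R_k$, every parcel has caught up with the only wall, $Y$.
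So at the end every good parcel has caught up with the wall $1/2$.  Let
$j=P(1/2)$ in the last placement, so that $g_j=1/2$.  In the final
interval we open tasks $j+1,\dots,m$.  The rule's output then satisfies
\begin{equation}
n_P\le1/2 ,
\label{eq:half}
\end{equation}
while the comparison schedule has time to turn every good parcel into
output.

\subsubsection{Choice of the offsets}

So far we have used only that the rule is deterministic, causal and
persistent.  We now use the feedback property.  Choose $\omega$ uniformly
at random.  Fix a trial, which is specified by the stages $(i_h,l_h)$,
$1\le h\le k$, of the calls that contain it.  Condition on the residues
\begin{equation}
\omega_h\bmod s_{l_h},\qquad1\le h\le k.
\end{equation}

By Eq.~(\ref{eq:Z}), these residues determine all cells and walls just
before the trial, together with the levels of the walls.  By Lemma
\ref{lem:place}, they therefore determine the state of the rule, the tasks
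that are opened, and the amounts at which those tasks are closed.  The
number of cells of the trial and their length are
\begin{equation}
W=\prod_{h=1}^k\frac b{s_{l_h}},\qquad
2\eta=\prod_{h=1}^k\frac{s_{l_h}}{4b},
\end{equation}
so that $W\eta=4^{-k}/2$.

Exactly $W$ vectors $\omega$ have the given residues.  The distinguished
cell is obtained by taking $\nu=\omega_h$ in Eq.~(\ref{eq:Z}) at every
level, so different vectors distinguish different cells.  Conditionally,
the distinguished cell is thus uniform among the $W$ cells.

The starting time of the trial and the horizon are fixed.  So, given the
residues, the whole course of the trial is determined by the mode of the
rule at its start.  There are at most $S$ possible courses.  By Lemma
\ref{lem:trial}, at most $Sx/\eta$ cells have a lower end that is short in
at least one of them.  Hence the trial fails with probability at most
\begin{equation}
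\frac{Sx}{W\eta}=2\cdot4^kSx=\frac1{2L^k}.
\end{equation}

Each parcel belongs to $L^k$ trials, so it is good with probability at
least $1/2$.  There is therefore an $\omega$ for which at least $b^k/2$
parcels are good.  For the corresponding profile, $\OPT\ge b^kx/2$.
Comparison with Eq.~(\ref{eq:half}) gives $\rho\ge b^kx$, which is
Eq.~(\ref{eq:main}).

To obtain Eq.~(\ref{eq:asymp}), put $\lambda=\log_2m$ and
$L=\lceil\sqrt{\lambda\log_2\lambda}\,\rceil$.  Let $k$ be the largest
integer with $3b^{k+2}L^k\le m$.  For large $m$ we have
$1\le k\le\lambda/L$.  Since $m<3b^{k+3}L^{k+1}$, Eq.~(\ref{eq:main})
gives
\begin{equation}
\frac m{S\rho}\le12\,b^3L\,(4L^2)^k .
\end{equation}
The logarithm of the right side is
\begin{equation}
O\Big(L+\frac\lambda L\log L\Big)=O\big(\sqrt{\lambda\log\lambda}\big).
\end{equation}
This completes the proof of Theorem \ref{thm:feedback}.
\eop

Both constructions can be carried out with any unit of time and material.
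The lower bounds are therefore unchanged if the definition of the ratio
allows an additive constant independent of $T$ and $\delta$.

\subsection{An example with nested availability profiles}
\label{sec:examples}

In the one-tank model, emptying is possible whenever filling is.  A
natural analogue for a chain is that the profile be \emph{nested}:
\begin{equation}
\delta_1\le\delta_2\le\dots\le\delta_{m+1}.
\end{equation}
This holds, for instance, if availability is set by a single light level,
and later tasks need less light than earlier ones.  The polynomial losses
then disappear.  Write $H_m=\sum_{j=1}^m1/j$.

\begin{proposition}
On nested profiles, every causal rule has ratio at least $H_m$.  On the
same profiles, the fixed-share rule with $w_j=1/(jH_{m+1})$ has ratio at
most $H_{m+1}$.
\end{proposition}

\pf
For the lower bound, take $T=m+1$ and $1\le j\le m$.  Open all tasks on
$[0,1)$, and only tasks $j+1,\dots,m+1$ afterwards.  This profile is
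nested, and $\OPT\ge1/j$.  The rule produces at most $g_j(1)$, so
$\mathbb E[g_j(1)]\ge1/(j\rho)$.  By causality, the distribution of $g(1)$
is the same for all $m$ profiles.  Since $\sum_jg_j(1)\le1$, we get
$\rho\ge H_m$.

For the upper bound, let $g^*$ be the state of any schedule, and put
\begin{equation}
f_j=\frac1{H_{m+1}}\cdot\frac{g_1^*+\dots+g_j^*}{j}.
\end{equation}
Averages of a nonincreasing sequence are nonincreasing, so
$f_1\ge\dots\ge f_{m+1}$.  Tasks $1,\dots,j$ are all closed whenever task
$j$ is closed, so their total effort is at most $\delta_j$.  Hence $f$
satisfies Eq.~(\ref{eq:sub}).  As in Proposition \ref{prop:equal}, it
follows that $g_{m+1}\ge f_{m+1}\ge g^*_{m+1}/H_{m+1}$.
\eop

\section{Conclusions and Future Research}

This paper examined how far the optimal sleep rule of Ref.~\cite{TAN1}
extends to a chain of tanks with separate availability profiles.  Exact
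optimality without foresight fails already for two tanks.  For $m$ tanks,
every causal rule loses a factor of at least $\sqrt m/20$ in the worst
case.  For persistent deterministic feedback rules with $m^{o(1)}$ modes,
the best possible factor is $m^{1-o(1)}$, and equal sharing attains this
exponent.  For nested profiles the best factor is $\ln m+O(1)$, and
suitable fixed shares come within $1/(m+1)$ of it.

These are worst-case statements.  They do not deny that separating tasks
in time is useful in a regular environment, such as a cycle of days and
nights.  They show that, for a process with many stages, a claim that a
simple sleep rule is close to optimal must rest on some assumption about
the environment.  For a single tank no such assumption is needed.  We also
note that Theorem \ref{thm:feedback} is mainly of asymptotic interest,
since it improves on Theorem \ref{thm:causal} only for very large $m$.

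We have not determined the best ratio for unrestricted causal rules, which
lies between $\sqrt m/20$ and $m+1$.  The proof of Theorem
\ref{thm:feedback} does not extend to them, because the offsets can be
read from the past of the profile.  Nor does it cover feedback rules that
may stall, such as pure backpressure \cite{TE1}, since persistence is what
allows us to force the tanks into a prescribed state.  The theorem does
show what an improvement would require.  A persistent deterministic rule
with ratio $m^{1-\varepsilon}$, for a fixed $\varepsilon>0$, needs at
least $m^{\varepsilon-o(1)}$ internal modes in addition to its knowledge
of the time and the state of the tanks.  Whether any rule achieves such a
ratio is the main question left open.

Finally, both constructions use tanks of unlimited capacity, and
bottlenecks that travel down the chain only once.  It would be interesting
to determine the corresponding loss in long-run output for tanks of fixed
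finite capacity.

\end{document}
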